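# Zero Duality Gap via Regular Weak Separation Functions: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the zero duality gap theorem of Zhu and Li for a feasible extremum problem with inequality constraints. Their three assumptions on the separation function are a normalization, monotonicity with lower semicontinuity, and a penalty-type bound. Under them, the supremum of the dual function over all parameters equals the lower limit of the perturbation function at the origin. Hence the gap vanishes exactly when the perturbation function is lower semicontinuous there. The original statement restricts the dual problem to parameters at which the Lagrange function attains its infimum. The theorem holds for that problem if such parameters can be taken arbitrarily large in every component, and a smooth convex example shows that its sufficiency part is false without a proviso. The saddle point characterizations are also recovered, under the normalization alone.

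**Keywords** Image space analysis · Separation function · Zero duality gap · Perturbation function · Saddle point

## 1 Introduction

The subject of this note is the duality scheme of Zhu and Li [1] for constrained extremum problems. Our aim is to prove their characterization of the zero duality gap property directly from the definitions.

The scheme belongs to image space analysis (for short, ISA), which goes back to Castellani and Giannessi [2] and was developed in [3, 4]. In ISA, optimality is expressed as the disjointness of two sets, and each family of functions separating these sets generates a Lagrange function. Mastroeni [5] studied the duality gap in this setting through the perturbation function.

The link between the gap and the perturbation function is classical. Rockafellar [6] showed, under a quadratic growth condition, that the dual value of the quadratic augmented Lagrangian is the lower limit of the perturbation function at the origin. Rubinov, Huang and Yang [7] characterized the zero gap by lower semicontinuity for generalized augmented and nonlinear Lagrangians; see also [8]. Nedić and Ozdaglar [9] gave a geometric treatment by concave separating surfaces. Dolgopolik obtained related formulas and criteria for parametric penalty functions [10] and for axiomatically defined augmented Lagrangians [11]. Recently, Peng et al. [12] used ISA to treat the stronger property of zero gap with dual attainment for the sharp Lagrangian.

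We take the main theorem of [1] to be its Corollary 3.3, which combines its Theorems 3.3 and 3.4: under Assumptions $\mathcal A$, $\mathcal B$ and $\mathcal C$, recalled below, the gap is zero if and only if the perturbation function is lower semicontinuous at the origin. The proof in [1] uses an auxiliary primal problem, two lemmas, a weak duality theorem and two arguments by contradiction with sequences. We replace it by two short paragraphs (Theorem 3.2), which compare the dual function with a real number $t$ and also give the size of the gap. The type of formula is that of [6, 11], and the underlying estimates come from [1, 7]. The contribution is the shorter argument, in the generality of [1].

One correction is necessary. The dual problem in [1] admits only those parameters at which the Lagrange function attains its infimum, whereas the proof of [1, Theorem 3.4] takes the supremum over all parameters. The two values can differ, and Example 3.1 shows that [1, Theorem 3.4 and Corollary 3.3] are false when read literally. We prove both statements, with no additional hypothesis, for the dual problem that their proof addresses. For the restricted dual problem, we prove them when attainment holds at parameters that are arbitrarily large in every component. The necessity part [1, Theorem 3.3] is proved exactly as stated, and so are the saddle point results.

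Section 2 fixes the notation. Section 3 introduces the dual problem and contains the proofs and the counterexample. No result from the literature is used in the proofs.

## 2 Preliminaries and Separation Functions

Let $X$ be a set, $f:X\to\mathbb R$ and $g=(g_1,\dots,g_m):X\to\mathbb R^m$. Inequalities between vectors are componentwise, and $e:=(1,\dots,1)\in\mathbb R^m$. Consider the problem

$$\text{(P)}\qquad \min f(x),\quad\text{s.t.}\quad x\in R:=\{x\in X\mid g(x)\ge0\},$$

where $R\neq\varnothing$. Fix any $\bar x\in X$, put $c:=f(\bar x)$, and define

$$\mathcal K:=\{(c-f(x),g(x))\mid x\in X\},\qquad \mathcal H:=\{(u,v)\in\mathbb R^{1+m}\mid u>0,\ v\ge0\}.$$

The set $\mathcal K$ is called the image of (P).

**Definition 2.1** (See [4]) Given a parameter set $\Pi$, a function $w:\mathbb R^{1+m}\times\Pi\to\mathbb R$ is a regular weak separation function iff

$$\mathcal H=\{(u,v)\mid w(u,v;\pi)>0\ \text{ for all }\pi\in\Pi\}.$$

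As in [1], $w$ will denote such a function, although our proofs use only the assumptions displayed below.

**Definition 2.2** The perturbation function of (P) and its lower limit at the origin are

$$p(y):=\inf\{f(x)\mid x\in X,\ g(x)\ge y\},\qquad \ell:=\sup_{\varepsilon>0}\ \inf_{\|y\|_\infty\le\varepsilon}p(y),$$

with $\inf\varnothing=+\infty$.

Thus $p(0)$ is the optimal value of (P), and $-\infty\le\ell\le p(0)<+\infty$. By definition, $p$ is lower semicontinuous at $0$ iff $\ell=p(0)$.

## 3 Duality Scheme and Zero Duality Gap

### 3.1 The Dual Problem and Weak Duality

The three assumptions in this section are those of [1]. The first is a normalization.

**Assumption $\mathcal A$.** One has $w(1,0;\pi)=1$ for every $\pi\in\Pi$, and

$$\inf_{\pi\in\Pi}w(u,v;\pi)=\begin{cases}u,&\text{if }v\ge0,\\-\infty,&\text{otherwise.}\end{cases}$$

Under this assumption, the generalized Lagrange function of [1] is

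$$L(x,\pi)=c-w\big(c-f(x),g(x);\pi\big).\tag{1}$$

For $\pi\in\Pi$, $x\in X$ and a nonempty set $\Lambda\subset\Pi$, put

$$d(\pi):=\inf_{x\in X}L(x,\pi),\qquad \hat f(x):=\sup_{\pi\in\Pi}L(x,\pi),\qquad D(\Lambda):=\sup_{\pi\in\Lambda}d(\pi).$$

We say that the *zero duality gap property holds over $\Lambda$* iff $D(\Lambda)=p(0)$. The usual dual problem corresponds to $\Lambda=\Pi$.

To describe the dual problem of [1], let

$$\mathcal M:=\{(x,\pi)\mid L(x,\pi)=d(\pi)\},\qquad \mathcal N:=\{(x,\pi)\mid L(x,\pi)=\hat f(x)\}.$$

For a nonempty set $\mathcal Q\subset\mathcal M$, that problem is

$$\text{(DP)}\qquad \sup_{(x,\pi)\in\mathcal Q}L(x,\pi).$$

Its value is $D(\mathcal Q^\circ)$, where $\mathcal Q^\circ$ is the projection of $\mathcal Q$ onto $\Pi$. In particular, $\mathcal M^\circ$ is the set of parameters at which $L(\cdot,\pi)$ attains its infimum.

**Lemma 3.1** *Let Assumption $\mathcal A$ hold. Then $\hat f=f$ on $R$ and $\hat f=+\infty$ outside $R$. Moreover, for all $x\in X$ and $\pi\in\Pi$,*

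$$d(\pi)\le L(x,\pi)\le\hat f(x)\qquad\text{and}\qquad d(\pi)\le p(0)\le\hat f(x).\tag{2}$$

*Proof* The formula for $\hat f$ is Assumption $\mathcal A$ inserted in (1), and it gives $p(0)=\inf_X\hat f$. The first chain holds by definition. Taking the infimum over $x$ in it gives the second. □

*Remark 3.1* In [1], multipliers are defined through $\beta:=\inf_{\mathcal F}L$, where $\mathcal F\subset\mathcal N$ is assumed to have a projection onto $X$ containing $R$. On $\mathcal N$, the value $\hat f(x)=L(x,\pi)$ is finite, so $x\in R$ and $L(x,\pi)=f(x)$. Hence $\beta=p(0)$, and Lemma 3.1 contains [1, Theorem 3.1].

### 3.2 Characterizations of the Zero Duality Gap

We begin with saddle points. The proof of the main result, Theorem 3.2, is independent of this part.

**Definition 3.1** A parameter $\hat\pi$ is a generalized Lagrange multiplier iff $d(\hat\pi)=p(0)$. A pair $(\hat x,\hat\pi)$ is a saddle point iff $L(\hat x,\pi)\le L(\hat x,\hat\pi)\le L(x,\hat\pi)$ for all $x$ and $\pi$, that is, iff $(\hat x,\hat\pi)\in\mathcal M\cap\mathcal N$.

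**Theorem 3.1** *Let Assumption $\mathcal A$ hold. For $(\hat x,\hat\pi)\in X\times\Pi$, the following are equivalent:*

(i) *$d(\hat\pi)=\hat f(\hat x)$.*

(ii) *$(\hat x,\hat\pi)$ is a saddle point.*

(iii) *$\hat x$ is a global minimum point of* (P) *and $\hat\pi$ is a generalized Lagrange multiplier.*

*They imply $w(c-f(\hat x),g(\hat x);\hat\pi)=c-f(\hat x)$. If $\hat x=\bar x$, they are also equivalent to*

(iv) *$\bar x\in R$ and $w(u,v;\hat\pi)\le0$ for all $(u,v)\in\mathcal K$.*

*Proof* Statement (ii) says that the first chain in (2) consists of equalities, and (iii) says the same of the second. Each happens exactly when the common endpoints agree, which is (i). In that case $L(\hat x,\hat\pi)=f(\hat x)$, which by (1) is the asserted identity. Finally, (iv) says that $\bar x\in R$ and $d(\hat\pi)\ge c=\hat f(\bar x)$. This implies (i) by (2), and it follows from (i) and (iii). □

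**Corollary 3.1** *Let Assumption $\mathcal A$ hold and $\mathcal Q\subset\mathcal M$. Then $(\hat x,\hat\pi)\in\mathcal Q\cap\mathcal N$ if and only if $\hat x$ solves* (P), *$(\hat x,\hat\pi)$ solves* (DP), *and the two optimal values agree.*

*Proof* A pair $(\hat x,\hat\pi)\in\mathcal Q$ has dual objective value $d(\hat\pi)$, and all such values are at most $p(0)$. So it solves (DP) with zero gap iff $d(\hat\pi)=p(0)$. Now apply the equivalence of (ii) and (iii). □

Since $\mathcal F\subset\mathcal N$, these two results contain Lemmas 3.3 and 3.4, Theorem 3.2, and Corollaries 3.1 and 3.2 of [1].

We turn to the perturbation function, for which the remaining two assumptions are needed.

**Assumption $\mathcal B$.** For every $\pi\in\Pi$, the function $w(\cdot,\cdot\,;\pi)$ is lower semicontinuous and componentwise nondecreasing on $\mathbb R^{1+m}$.

**Assumption $\mathcal C$.** One has $\Pi=\{1\}\times\mathbb R^m_+$, and there is $\alpha>0$ such that

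$$w(u,v;\pi)\le\min\{u,\alpha\pi_1v_1,\dots,\alpha\pi_mv_m\}$$

for all $(u,v)\in\mathcal K$ and all $\pi=(1,\pi_1,\dots,\pi_m)\in\Pi$.

By (1), the last inequality reads

$$L(x,\pi)\ge f(x)\qquad\text{and}\qquad L(x,\pi)\ge c-\alpha\pi_ig_i(x),\quad i=1,\dots,m.\tag{3}$$

Call a set $\Lambda\subset\{1\}\times\mathbb R^m_+$ *cofinal* iff, for every $k>0$, it contains some $\pi$ with $\pi_1,\dots,\pi_m\ge k$. The whole parameter set is cofinal.

**Theorem 3.2** *Let Assumption $\mathcal A$ hold.*

(i) *If Assumption $\mathcal B$ holds, then $d(\pi)\le\ell$ for every $\pi\in\Pi$.*

(ii) *If Assumption $\mathcal C$ holds and $\Lambda$ is cofinal, then $D(\Lambda)\ge\ell$.*

*In particular, under all three assumptions,*

$$\sup_{\pi\in\Pi}\ \inf_{x\in X}L(x,\pi)=\ell.$$

*Proof* (i) Take a real number $t>\ell$. For points $y$ arbitrarily close to $0$, there is $x$ with $f(x)<t$ and $g(x)\ge y$, so monotonicity gives

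$$d(\pi)\le L(x,\pi)\le c-w(c-t,y;\pi).$$

By lower semicontinuity, the inequality between the outer terms persists at $y=0$. Since $w(c-t,0;\pi)\ge c-t$ by Assumption $\mathcal A$, we get $d(\pi)\le t$.

(ii) Take a real number $t<\ell$. Choose $\varepsilon>0$ with $p(-\varepsilon e)\ge t$, and then $\pi\in\Lambda$ with $c+\alpha\varepsilon\pi_i\ge t$ for all $i$. Every $x\in X$ satisfies either $f(x)\ge t$, or $g_i(x)<-\varepsilon$ for some $i$. In both cases (3) gives $L(x,\pi)\ge t$. Hence $D(\Lambda)\ge d(\pi)\ge t$. □

The case $\ell=-\infty$ is included: part (i) then applies to every real $t$, and part (ii) is trivial.

**Corollary 3.2** *Let Assumption $\mathcal A$ hold.*

(i) *Under Assumption $\mathcal B$, if the zero duality gap property holds over some $\Lambda$, then $p$ is lower semicontinuous at $0$.*

(ii) *Under Assumption $\mathcal C$, if $p$ is lower semicontinuous at $0$, then the zero duality gap property holds over every cofinal $\Lambda$.*

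(iii) *Under both assumptions, the zero duality gap property holds over $\Pi$, or over any given cofinal $\Lambda$, if and only if $p$ is lower semicontinuous at $0$.*

*Proof* In (i), $p(0)=D(\Lambda)\le\ell\le p(0)$. In (ii), $p(0)=\ell\le D(\Lambda)\le p(0)$, the last step by (2). Together they give (iii). □

With $\Lambda=\mathcal Q^\circ$, part (i) is [1, Theorem 3.3]. With $\Lambda=\Pi$, parts (ii) and (iii) are [1, Theorem 3.4 and Corollary 3.3] for the dual value used in their proof. With $\Lambda=\mathcal M^\circ$, they give those statements for (DP) whenever $\mathcal M^\circ$ is cofinal, for instance when every $L(\cdot,\pi)$ attains its infimum.

*Remark 3.2* Part (i) of Theorem 3.2 rests on the fact that a closed set containing a given set also contains its closure, as in the geometric approach of [9]. Part (ii) is the usual division of $X$, in penalty theory, into nearly feasible points and the rest. The saving over [1] comes from fixing $t$ first and comparing with $\ell$ rather than $p(0)$. No approximate minimizers of $L$ have to be selected, no error terms have to be tracked, and the auxiliary problem with value $\beta$ plays no role.

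*Remark 3.3* Theorem 3.2 never uses that $c$ is a value of $f$. It therefore also applies to the penalized problem discussed at the end of [1, Sect. 3], where $c$ is a lower bound of $f$ and each $g_i$ is replaced by $\min\{g_i,0\}$. This replacement changes neither $p(0)$ nor $\ell$, because $\ell=\sup_{\varepsilon>0}p(-\varepsilon e)$ by the monotonicity of $p$.

The following example shows that, for (DP) with $\mathcal Q=\mathcal M$, some attainment hypothesis is unavoidable.

*Example 3.1* Let $X=\mathbb R^2$, $m=1$, $\bar x=(0,0)$, and

$$f(x)=x_1^2,\qquad g(x)=x_1-1-\exp(x_2).$$

This problem is smooth and convex, and it has strictly feasible points. Its perturbation function $p(y)=(\max\{1+y,0\})^2$ is continuous, with $p(0)=1$.

On $\Pi=\{1\}\times\mathbb R_+$, define

$$w(u,v;1,\lambda):=u+\lambda\min\{v,0\}.$$

This is a regular weak separation function satisfying Assumptions $\mathcal A$ and $\mathcal B$. Since $c=0$, we have $u\le0$ on $\mathcal K$, so Assumption $\mathcal C$ holds with $\alpha=1$. The Lagrange function is

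$$L(x;1,\lambda)=x_1^2+\lambda\max\{1+\exp(x_2)-x_1,\,0\}.$$

It does not depend on $\lambda$ when $x\in R$, so the standing assumption of [1] on $\mathcal F$ holds with $\mathcal F=\mathcal N$.

Let $\lambda>0$. An infeasible point does not minimize $L(\cdot\,;1,\lambda)$, because decreasing $x_2$ strictly decreases the value. A feasible point does not minimize it either, because there

$$L(x;1,\lambda)=x_1^2>1=p(0)\ge d(1,\lambda).$$

For $\lambda=0$, the infimum is $0$ and is attained at $\bar x$. Thus $\mathcal M$ is nonempty, $\mathcal M^\circ=\{(1,0)\}$, and

$$\sup_{(x,\pi)\in\mathcal M}L(x,\pi)=0<1=p(0).$$

All hypotheses of [1, Theorem 3.4 and Corollary 3.3] hold, and yet (DP) has a positive gap. Over the whole parameter set the gap vanishes, as Corollary 3.2 asserts. Indeed, $L(x;1,2)\ge x_1^2+2\max\{1-x_1,0\}\ge1$ for all $x$.

## 4 Conclusions

Under Assumptions $\mathcal A$, $\mathcal B$ and $\mathcal C$, the dual value over any cofinal parameter set is the lower limit of the perturbation function at the origin. Assumption $\mathcal B$ gives one inequality and Assumption $\mathcal C$ the other, and the zero duality gap criterion follows at once. The saddle point results need only Assumption $\mathcal A$ and the two chains in (2).

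When the dual problem is restricted to exact minimizers of the Lagrange function, lower semicontinuity remains necessary for a zero gap, but it is no longer sufficient in general. Cofinality of the admissible parameters restores the equivalence.
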